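\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox,algorithm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\title{Gaussian Sampling for Viscous HJ Reachability:\\ The Sharp Exponent for Targets of Subexponential Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

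\begin{abstract}
Gaussian sampling schemes for Hamilton--Jacobi (HJ) reachability avoid an $n$-dimensional grid, but their sample bounds grow exponentially as the viscosity $\delta$ decreases. We ask how many evaluations of the target function are needed to compute the viscous value at one state. The Hamiltonian is known and may be nonconvex and state-dependent; arithmetic is not charged. For speed bound $L$ and horizon $T$, the answer is $M^n$ to leading order in the exponent, where
\[
\log M+\tfrac12\,(M-M^{-1})=\frac{L^2T}{n\delta}.
\]
This holds for target classes of subexponential metric entropy that contain an explicit family of spherical caps, when $L^2T/\delta$ grows faster than $\log n$ and at most linearly in $n$, and the tolerance then tends to zero. Independent samples from one Gaussian, with an explicitly inflated variance, attain the exponent for all Hamiltonians at once. No adaptive algorithm improves it in the worst case. The same exponent governs the certification of a learned value function by collocation. For arbitrary bounded Lipschitz targets we prove that the exponent remains sharp when $L^2T/\delta=o(n)$, where the count is $\exp((\frac12+o(1))L^2T/\delta)$, and that otherwise the base $M$ is correct up to an absolute factor.
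\end{abstract}

\section{Introduction}

HJ reachability decides whether a system can be driven into a target set by solving a two-player differential game. Its viscous form is
\begin{equation}\label{eq:hj}
v_t+H(x,Dv)=\frac\delta2\Delta v\quad\text{in }(0,T]\times\R^n,\qquad v(0,\cdot)=g, \tag{HJ-Visc}
\end{equation}
where $g$ encodes the target and $H(x,p)=\max_u\min_w\langle p,f(x,u,w)\rangle$ with $|f|\le L$. The viscous equation for reachable tubes in~\cite{HJG} has the same form, with $\min\{0,H\}$ in place of $H$.

The HJ-Gauss scheme of Molu, Renganathan and Cho~\cite{HJG} replaces the grid by samples of $g$ drawn from the heat kernel. Its analysis leaves two gaps. The sample bound is exponential in $1/\delta$, and it is not known whether this is necessary. Also, for nonquadratic $H$ the scheme does not in general converge to the solution of~\eqref{eq:hj}. This leaves open the question behind the method: how many samples determine the true value, and is Gaussian sampling the right way to spend them?

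\begin{tcolorbox}[title=\textbf{Central Contribution: The Sample Exponent}]
Let $\Pe=L^2T/\delta$ be the P\'eclet number, and define $\Phi>0$ by
\[
\Phi+\sinh\Phi=\Pe/n .
\]
Under the hypotheses of Corollary~\ref{cor:sharp} (targets of subexponential entropy including the caps, $\log n\ll\Pe=O(n)$, small tolerance), the logarithm of the optimal number of target evaluations is asymptotic to $n\Phi$. When $\Pe\ll n$, the count $e^{n\Phi}$ has the dimension-free exponent $\Pe/2$. When $\Pe/n$ is large, it is the size of a grid with about $2\Pe/n$ points per axis.
\end{tcolorbox}

The worst case has a simple description. One player steers toward a hidden direction, and spends a growing share of its speed on compressing the noise around its path. We prove that no other strategy, however nonlinear, reaches a set that is exponentially harder to find.

\medskip\noindent\textbf{Relation to sampling-based HJ solvers.}
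Multilevel Picard methods have cost polynomial in the dimension and the inverse accuracy under a coordinatewise Lipschitz condition~\cite{HJK}. A recent preprint~\cite{NMC} obtains polynomial tractability for more general gradient-dependent nonlinearities. These results concern growth in dimension and accuracy for a fixed equation class, whereas we determine the joint dependence on dimension and viscosity. Exponential sample bounds are known for recovering reachable sets geometrically~\cite{LTSM}, and a crossover between dimension and horizon is known for discounted Bellman equations~\cite{Bell}. The principle that importance sampling costs the exponential of a relative entropy is due to Chatterjee and Diaconis~\cite{CD}. Girsanov's theorem bounds that entropy by $\Pe/2$; bounds of this type underlie randomized smoothing of policies~\cite{KLF}. Straight-line strategies give Shannon's Gaussian channel capacity $\frac n2\log(1+\Pe/n)$. The exponent $n\Phi$ lies strictly between these two, and to our knowledge it is new.

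\medskip\noindent\textbf{Connections to ML.}
Neural solvers such as DeepReach~\cite{DeepReach} control the PDE residual only at sampled points. Scenario methods~\cite{LB} then certify most initial states. Corollary~\ref{cor:cert} gives the number of collocation points needed to certify the viscous value at a prescribed state, against every disturbance.

\medskip\noindent\textbf{Contributions.}
We prove (i) a nonasymptotic lower bound on the Gaussian measure of any set that a speed-limited diffusion can reach (Theorem~\ref{thm:measure}); (ii) upper and lower sample bounds whose exponents match in the regime above (Theorems~\ref{thm:upper} and~\ref{thm:lower}); (iii) a conservative certificate with the same exponent (Corollary~\ref{cor:cert}); and (iv) upper bounds for arbitrary bounded Lipschitz targets, whose exponents match the lower bound as $\Pe/n\to0$ and as $\Pe/n\to\infty$ (Theorem~\ref{thm:lip}).

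Section~\ref{sec:main} states the results, Section~\ref{sec:num} tabulates the exponent, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:back} lists the standard tools. The proofs are in Appendices~\ref{app:entropy}--\ref{app:lip}, and the limitations are in Appendix~\ref{app:lim}.

\section{Sampling Complexity of the Viscous HJ PDE}\label{sec:main}

We measure time in units of $T$ and length in units of $LT$, and place the query state at the origin. Thus $L=T=1$ and $\delta=1/\Pe$. Write $\alpha=\Pe/n$, so that $n\delta=1/\alpha$.

\begin{assumption}\label{ass}
For a fixed constant $K$, the Hamiltonian satisfies
\[
H(x,0)=0,\qquad |H(x,p)-H(x,q)|\le|p-q|,\qquad |H(x,p)-H(y,p)|\le K|p|\,|x-y|.
\]
The target $g$ belongs to the class $\cG_{\rm Lip}$ of $1$-Lipschitz functions with $|g|\le1$.
\end{assumption}

This covers the set and tube Hamiltonians of every game with $|f|\le1$ and $f$ $K$-Lipschitz in $x$. It is assumed throughout.

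\begin{definition}[The Sample Complexity]
For $\cG\subset\cG_{\rm Lip}$, let $N(\cG,\eps)$ be the least $N$ with the following property. For every $H$ there is a randomized algorithm that, for each $g\in\cG$, evaluates $g$ at no more than $N$ adaptively chosen points and returns $v(1,0)$ within $\eps$ with probability at least $2/3$.
\end{definition}

\begin{definition}[The Inflated Gaussian]
Let $\Phi=\Phi(\alpha)$ solve $\Phi+\sinh\Phi=\alpha$, and put $M=e^\Phi$. Define
\[
\lambda(\alpha)=\frac{\sinh\Phi\,(1+\cosh\Phi)}{\Phi+\sinh\Phi},\qquad
\nu_t=\cN\big(0,\;\delta t\,\lambda(t\alpha)I_n\big),\qquad \nu=\nu_1 .
\]
For $0<p\le1$, put
\[
\Lambda(p)=n\Phi+2\sqrt{2\,\Pe\log(1/p)}+2\log(1/p).
\]
\end{definition}

\begin{definition}[Admissible Paths]
A process $X_t=\int_0^tb_s\,ds+\sqrt\delta\,W_t$ is \emph{admissible} if $W$ is a Brownian motion and $b$ is progressively measurable with $|b|\le1$.
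\end{definition}

Asymptotic statements refer to sequences of problems with $K$ and $\eps$ fixed and
\begin{equation}\label{eq:regime}
\Pe\to\infty,\qquad \alpha\to\alpha_\infty\in[0,\infty),\qquad \log n=o(\Pe). \tag{Regime}
\end{equation}
Then $n\to\infty$, and $n\Phi$ is of order $\Pe$. We write $M_\infty$ for the limit of $M$.

\subsection{The Gaussian Measure of Reachable Sets}

\begin{theorem}[Reachable sets are not too small]\label{thm:measure}
Let $n\ge1$ and $\Pe>0$. If $A$ is a Borel set and some admissible path has $\Prob(X_t\in A)\ge p>0$, with $0<t\le1$, then $\nu_t(A)\ge e^{-\Lambda(p)}$.
\end{theorem}

\subsection{Matching Sample Bounds}

\begin{algorithm}[ht]
\caption{Inflated Gaussian sampling}\label{alg}
Fix a finite set $\cG_\eps\subset\cG_{\rm Lip}$ that approximates every member of $\cG$ within $\eps$ in the sup norm.
\begin{enumerate}
\item Draw $y_1,\dots,y_N$ independently from $\nu$ and evaluate $g(y_i)$.
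\item Choose $\tilde g\in\cG_\eps$ with $|\tilde g(y_i)-g(y_i)|\le\eps$ for all $i$.
\item Return the value at $(1,0)$ of the solution of~\eqref{eq:hj} with datum $\tilde g$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $0<\eps,\beta<1$ and $N\ge e^{\Lambda(\eps)}\log(|\cG_\eps|/\beta)$. For each $g\in\cG$, with probability at least $1-\beta$, Algorithm~\ref{alg} has error at most $3\eps$ simultaneously for all Hamiltonians.
\end{theorem}

For the converse, put $R=\sqrt{n\delta\lambda(\alpha)}$ and $m_*=R\sqrt{1-M^{-2}}$. For a unit vector $\theta$, define the \emph{cap target}
\[
g_\theta(y)=\Big(6\eps-\max\big\{\big||y|-R\big|,\ |\langle y,\theta\rangle-m_*|\big\}\Big)_+ .
\]
Let $\cG_{\rm cap}$ consist of these functions and the zero function.

\begin{theorem}[Lower bound]\label{thm:lower}
If $24\eps M^3<1$ and $\min\{n,\Pe\}\ge36/\eps^2$, then
\[
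N(\cG_{\rm cap},\eps)\ \ge\ \tfrac13\,M^{(n-1)(1-24\eps M^3)} .
\]
The bound already holds for the single Hamiltonian $H(p)=-|p|$.
\end{theorem}

\begin{corollary}[The sharp exponent]\label{cor:sharp}
Assume~\eqref{eq:regime} and $24\eps M_\infty^3<1$. Let $\cG_{\rm cap}\subset\cG\subset\cG_{\rm Lip}$, and suppose that $\cG$ has \emph{subexponential entropy}, meaning $\log|\cG_{\eps/3}|\le e^{o(\Pe)}$. Then
\[
1-24\eps M_\infty^3\ \le\ \liminf\frac{\log N(\cG,\eps)}{n\Phi}\ \le\ \limsup\frac{\log N(\cG,\eps)}{n\Phi}\ \le\ 1 .
\]
\end{corollary}

The entropy condition holds for every class whose members can be specified, to accuracy $\eps/3$, by polynomially many bits in $n$. It holds for $\cG_{\rm cap}$ itself, since $\|g_\theta-g_{\theta'}\|_\infty\le(R+1)|\theta-\theta'|$.

\begin{remark}[The variance must be inflated]\label{rem:heat}
A constant drift reaches the target $(6\eps-|y_1-1|)_+$. The heat kernel $\cN(0,\delta I_n)$ gives its support mass at most $e^{-(1-6\eps)^2\Pe/2}$. Independent heat-kernel samples therefore need exponent $\Pe/2$ to distinguish this target from zero, however they are processed. This exceeds $n\Phi$ for every $\alpha>0$.
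\end{remark}

\subsection{Conservative Certification}

A \emph{candidate} is a bounded continuous function $w$ on $[0,1]\times\R^n$ that is $C^{1,2}$ for $t>0$. Its defects are
\[
\rho=w_t+H(x,Dw)-\tfrac\delta2\Delta w,\qquad \rho_0=w(0,\cdot)-g .
\]

\begin{corollary}[Certification by collocation]\label{cor:cert}
Fix a candidate with $|\rho|,|\rho_0|\le B$, and let $0<\eps<B$. Draw $N$ independent triples with $t_i$ uniform on $(0,1)$, $x_i\sim\nu_{t_i}$ and $y_i\sim\nu$. Accept if $|\rho(1-t_i,x_i)|\le\eps$ and $|\rho_0(y_i)|\le\eps$ for all $i$. If
\[
N\ge (B/\eps)\,e^{\Lambda(\eps/B)}\log(1/\beta),
\]
then a candidate with $|w(1,0)-v(1,0)|>5\eps$ is accepted with probability at most $\beta$.

Conversely, consider any adaptive test that accepts exact solutions and rejects such candidates (with $B=1$), each with probability at least $2/3$. Under the hypotheses of Theorem~\ref{thm:lower}, its number of evaluations of $g$ obeys the lower bound of that theorem.
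\end{corollary}

\subsection{Arbitrary Lipschitz Targets}

The class $\cG_{\rm Lip}$ is far too large for Algorithm~\ref{alg}. Two other algorithms remove the entropy condition.

\begin{theorem}[No entropy condition]\label{thm:lip}
Assume~\eqref{eq:regime}. For every fixed $\eps>0$:
\begin{enumerate}
\item[(a)] $\log N(\cG_{\rm Lip},\eps)\le(\frac12+o(1))\,\Pe$;
\item[(b)] if $\alpha_\infty>1$, then $N(\cG_{\rm Lip},\eps)\le(800\,\alpha)^n$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the lower bound]
The ratio of $\Pe/2$ to $n\Phi$ is $\frac12(1+\sinh\Phi/\Phi)$. It tends to $1$ as $\alpha\to0$, and it is below $1.022$ for $\alpha\le1$. So for $\Pe=o(n)$ and small $\eps$, the exponent for general nonconvex games is $L^2T/(2\delta)$. Also $\alpha\le2\sinh\Phi\le M$, so the base in (b) is at most $800M$. Unlike the resolution of a grid for Lipschitz data, this base does not depend on $\eps$.
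\end{remark}

\section{Numerical Values}\label{sec:num}

Table~\ref{tab} evaluates the formulas; it does not report experiments. The noise displaces the state by about $\sqrt{n\delta}=\alpha^{-1/2}$, so a small viscosity bias requires large $\alpha$. This is also where inflation matters most.

\begin{table}[ht]
\centering
\caption{Samples per dimension, in the sense of $N^{1/n}$.}\label{tab}
\begin{tabular}{cccc}
\toprule
$\alpha=L^2T/(n\delta)$ & Optimal base $M$ & Heat-kernel base $e^{\alpha/2}$ & Inflation $\lambda$\\
\midrule
$0.82$ & $1.5$ & $1.51$ & $1.06$\\
$1.44$ & $2$ & $2.06$ & $1.17$\\
$3.26$ & $4$ & $5.11$ & $1.80$\\
$7.25$ & $10$ & $37.6$ & $4.13$\\
$54.6$ & $100$ & $7\times10^{11}$ & $46.7$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

In the regime studied here, Gaussian sampling has the optimal exponent for targets of subexponential entropy, provided its variance is inflated by $\lambda(\alpha)$. The exponential dependence on $1/\delta$ in~\cite{HJG} cannot be removed in the worst case. It is the first branch of a single law, $\Phi+\sinh\Phi=L^2T/(n\delta)$, whose second branch is the cost of a grid. The main remaining questions are whether this law is exact for all Lipschitz targets and whether it can be attained in running time.

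\appendix

\section{Background and Preliminaries}\label{app:back}

For a density $\mu$, write $\mathsf h=-\int\mu\log\mu$ for its entropy, $S=\nabla\log\mu$ for its score, and $I=\int|S|^2\mu$ for its Fisher information. We use the following standard facts.

\begin{enumerate}
\item[(F1)] Equation~\eqref{eq:hj} has a unique bounded solution. It is continuous, is $C^{1,2}$ for $t>0$, and satisfies $|v|\le1$ and $|Dv|\le G:=e^K$. An SDE with bounded measurable drift and noise $\sqrt\delta\,dW$ has a strong solution~\cite{Ver}.

\item[(F2)] (Girsanov--F\"ollmer; see~\cite{Leo,Leh}.) If $\KL(\mathbb Q\,|\,\Prob)\le\ell$, then $W-\int u\,ds$ is a $\mathbb Q$-Brownian motion for a progressive $u$ with $\E_{\mathbb Q}\int|u|^2\le2\ell$. Conversely, adding a drift $b$ to $\sqrt\delta\,W$ produces a law of relative entropy at most $\frac1{2\delta}\E\int|b|^2$.

\item[(F3)] (De Bruijn's identity.) Let $dX=b\,dt+\sqrt\delta\,dW$ with $\E\int|b|^2<\infty$, and let $X_0$ be a nondegenerate Gaussian independent of $(b,W)$. Then $X_t$ has a smooth positive density with bounded Fisher information, and $\E[X\cdot S(X)]=-n$. Its entropy and second moment are absolutely continuous in $t$, with
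\[
\mathsf h'=\tfrac\delta2I-\E[b\cdot S(X)],\qquad (\E|X|^2)'=n\delta+2\E[b\cdot X].
\]
The first identity is the chain rule of~\cite[Ch.~10]{AGS} for the velocity field $\E[b\,|\,X]-\frac\delta2S$.

\item[(F4)] (Stam's inequality~\cite{Stam}.) If $\mathsf h=\frac n2\log(2\pi e\varrho^2/n)$, then $I\ge n^2/\varrho^2$. Equality holds for isotropic Gaussians.

\item[(F5)] (Cole--Hopf variational formula~\cite{BD,Leh}.) For Lipschitz $f$ and $a>0$,
\[
\frac\delta a\log\E\, e^{(a/\delta)f(\sqrt\delta W_h)}=\sup_b\E\Big[f\Big(\int_0^hb+\sqrt\delta\,W_h\Big)-\frac1{2a}\int_0^h|b|^2\Big].
\]

\item[(F6)] (Matrix Bernstein~\cite{Tropp}.) Let $Y_i$ be i.i.d.\ symmetric $d\times d$ matrices with $\|Y_i\|\le d$ and $\|\E Y_i^2\|\le d$. For $\eps\le1$, an average of $N$ of them is within $\eps$ of its mean, except with probability $2d\,e^{-cN\eps^2/d}$, where $c>0$ is absolute.
\end{enumerate}

We also use that a law concentrated on $A$ has relative entropy at least $-\log\nu(A)$ with respect to any probability measure $\nu$. By It\^o's formula, along a path with drift $b$,
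\begin{equation}\label{eq:ito}
d\,v(t-s,X_s)=\big(H(X_s,Dv)+b_s\cdot Dv\big)\,ds+d(\text{martingale}).
\end{equation}

\begin{lemma}[Linearization]\label{lem:lin}
Let $w$ be a candidate with bounded residual $\rho$. There is an admissible path such that
\[
(w-v)(1-t,X_t)+\int_0^t\rho(1-s,X_s)\,ds
\]
is a martingale on $[0,1]$. The same holds from any starting point and for any shorter horizon.
\end{lemma}

\begin{proof}
Put $f=w-v$ and $b=-\big(H(x,Dw)-H(x,Dv)\big)Df/|Df|^2$, with $b=0$ where $Df=0$. Then $|b|\le1$ and $f_t=b\cdot Df+\frac\delta2\Delta f+\rho$. Let $X$ have drift $b(1-t,X_t)$. By It\^o's formula the displayed process is a local martingale, and it is bounded.
\end{proof}

\section{The Sharp Entropy Inequality}\label{app:entropy}

\subsection{The Extremal Strategy}

Put $\kappa=M/(M+1)$, and let $\omega$ solve
\[
\omega'=2\alpha(\omega-\kappa)^2/\omega,\qquad \omega(0)=1 .
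\]
Since $1-\kappa=1/(M+1)$ and $M-\kappa=M^2/(M+1)$,
\[
\int_1^M\frac{\omega\,d\omega}{(\omega-\kappa)^2}
=\log\frac{M-\kappa}{1-\kappa}+\frac\kappa{1-\kappa}-\frac\kappa{M-\kappa}
=2\log M+M-\frac1M=2\alpha .
\]
Thus $\omega$ increases from $1$ to $\omega(1)=M$. Define
\[
a=\frac{\omega+1}2,\qquad
m=\frac{\omega-1}{2\alpha(1-\kappa)(\omega-\kappa)},\qquad
r=\frac{\sqrt{\omega^2-1}}{2\alpha(\omega-\kappa)} .
\]
Direct substitution gives, for $t>0$,
\begin{gather}
m'=\frac1\omega,\qquad (r^2)'=\frac1\alpha-\frac{2r\sqrt{\omega^2-1}}{\omega},\label{eq:ode}\\
\frac{a}{\alpha r^2}=\frac1m+\frac{\sqrt{\omega^2-1}}r,\qquad
r^2=\frac{a(1-a/\omega)}{\alpha a'} .\label{eq:alg}
\end{gather}
As $t\downarrow0$ we have $m\sim t$ and $r^2\sim t/\alpha$. At $t=1$,
\begin{equation}\label{eq:end}
m=m_*,\qquad m^2+r^2=M^2r^2=\frac{ma}{\alpha}=\frac{(M^2-1)(M+1)^2}{4\alpha^2M^2}=R^2 .
\end{equation}

For a unit vector $\theta$, let $X^*$ start at $0$ and have drift
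\[
b^*=\frac1\omega\Big(\theta-\frac{\sqrt{\omega^2-1}}r\,(X^*-m\theta)\Big).
\]
This is a linear SDE with bounded coefficients. By~\eqref{eq:ode}, $X_t^*\sim\cN(m\theta,\frac{r^2}nI_n)$, and hence $\E|b_t^*|^2=1$. Since $\nu=\cN(0,\frac{R^2}nI_n)$, equation~\eqref{eq:end} gives
\begin{equation}\label{eq:klstar}
\KL(\mathrm{Law}\,X_1^*\,|\,\nu)=n\log\big(R/r(1)\big)=n\Phi .
\end{equation}

\subsection{Optimality}

\begin{proposition}\label{prop:entropy}
Let $X_t=\int_0^tb+\sqrt\delta\,W_t$ with $b$ progressive and $\E\int_0^1|b|^2<\infty$. Then
\[
\KL(\mathrm{Law}\,X_1\,|\,\nu)\ \le\ n\Phi+\frac{\Pe}{M+1}\int_0^1\omega(t)\big(\E|b_t|^2-1\big)\,dt ,
\]
with equality for $X^*$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Regularization.} Run an independent driftless motion for time $\iota$, and then add the increments of $X$ for time $1-\iota$. The new process is Gaussian on $[0,\iota]$, and (F3) applies to it afterwards. As $\iota\downarrow0$, its terminal law converges weakly to that of $X_1$, and its right-hand side converges as well. Relative entropy is lower semicontinuous, so it suffices to treat such processes.

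\textbf{Step 2: A differential inequality.} Define
\[
F(t)=\frac{\E|X_t|^2}{2m}-\delta a\,\mathsf h(t),\qquad U=\frac Xm+\delta a\,S(X).
\]
By (F3) and $m'=1/\omega$,
\[
F'=-\frac{\E|X|^2}{2m^2\omega}+\frac{n\delta}{2m}-\delta a'\mathsf h-\frac{\delta^2a}2I+\E[b\cdot U].
\]
Now use
\[
\E[b\cdot U]\le\frac\omega2\E|b|^2+\frac{\E|U|^2}{2\omega},\qquad
\E|U|^2=\frac{\E|X|^2}{m^2}-\frac{2n\delta a}m+\delta^2a^2I .
\]
The second moment cancels, leaving
\begin{equation}\label{eq:F}
F'\le\frac\omega2\E|b|^2+\frac{n\delta}{2m}-\frac{n\delta a}{m\omega}
-\delta a'\mathsf h-\frac{\delta^2a}2\Big(1-\frac a\omega\Big)I .
\end{equation}
We have $a<\omega$ and $a'>0$. By (F4), the last two terms are at most
\[
-\frac{a'}{2\alpha}\log\frac{2\pi e\varrho^2}n-\frac{a(1-a/\omega)}{2\alpha^2\varrho^2}.
\]
By the second identity in~\eqref{eq:alg}, this function of $\varrho>0$ has its global maximum at $\varrho=r$.

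\textbf{Step 3: Comparison with $X^*$.} For $X^*$ the score is $-n(X^*-m\theta)/r^2$. The first identity in~\eqref{eq:alg} therefore gives $U=\omega b^*$, so~\eqref{eq:F} is an equality. Stam's inequality is also an equality, and $\varrho=r$. Writing $F^*$ for the functional of $X^*$, we obtain
\[
(F-F^*)'\le\frac\omega2\big(\E|b|^2-1\big).
\]
Near $t=0$ we have $X_t\sim\cN(0,\delta tI_n)$, while $m\sim t$ and $r^2\sim n\delta t$. Hence $F-F^*\to0$ as $t\downarrow0$. At $t=1$, equation~\eqref{eq:end} gives $1/m=\delta a\,n/R^2$. So $F(1)$ equals $\delta a(1)\KL(\mathrm{Law}\,X_1\,|\,\nu)$ plus a constant that does not depend on the process. Integrate, and use~\eqref{eq:klstar} and $a(1)=(M+1)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:measure}]
We pass from entropy to sets by conditioning, as in Marton's argument~\cite{Mar}. First let $t=1$. Put $\ell=\log(1/p)$ and $\mathbb Q=\Prob(\,\cdot\,|\,X_1\in A)$. By (F2), under $\mathbb Q$ the path has drift $b+\sqrt\delta\,u$ with $\E_{\mathbb Q}\int|u|^2\le2\ell$. We have $|b+\sqrt\delta u|^2-1\le2\sqrt\delta|u|+\delta|u|^2$ and $\omega\le M$. Proposition~\ref{prop:entropy} then gives
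\[
-\log\nu(A)\le n\Phi+\Pe\big(2\sqrt{2\delta\ell}+2\delta\ell\big)=\Lambda(p).
\]
For $t<1$, apply this to $s\mapsto X_{ts}/t$. That path is admissible with P\'eclet number $t\,\Pe$, and $\Lambda$ is increasing in $\Pe$.
\end{proof}

\section{Sampling Complexity Analysis}\label{app:samples}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use the Occam argument~\cite{Occam}. For $\tilde g\in\cG_\eps$, let $A=\{|\tilde g-g|>\eps\}$. If $\nu(A)\ge e^{-\Lambda(\eps)}$, then $\tilde g$ survives step 2 with probability at most $\exp(-Ne^{-\Lambda(\eps)})\le\beta/|\cG_\eps|$. So with probability at least $1-\beta$, the chosen $\tilde g$ has $\nu(A)<e^{-\Lambda(\eps)}$. By Theorem~\ref{thm:measure}, every admissible path then ends in $A$ with probability less than $\eps$. For any $H$, Lemma~\ref{lem:lin} writes the error as $\E(\tilde g-g)(X_1)$ for some admissible path. Its absolute value is at most $\eps+2\eps$.
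\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: Every cap is reachable.} The drift $b_t^*$ has law $\cN(\theta/\omega,(1-\omega^{-2})I_n/n)$. Thus $|b_t^*|^2$ has mean $1$ and variance $\frac2n(1-\omega^{-4})$. Let $X$ have the same noise as $X^*$ and the drift $b^*/\max\{1,|b^*|\}$. Then $X$ is admissible, and
\[
\E|X_1-X_1^*|\le\int_0^1\E(|b_t^*|-1)_+\,dt\le\sqrt{2/n}.
\]
By~\eqref{eq:ode}, $r(1)^2/n\le\delta$. Since $\E|X_1^*|^2=R^2$, the Gaussian Poincar\'e inequality gives
\[
\E(|X_1^*|-R)^2\le2\operatorname{Var}|X_1^*|\le2\delta,\qquad \E(\langle X_1^*,\theta\rangle-m_*)^2\le\delta .
\]
For $H(p)=-|p|$, the drift in~\eqref{eq:ito} is nonpositive. So the solution with datum $g_\theta$ satisfies
\[
v(1,0)\ge\E g_\theta(X_1)\ge6\eps-3\sqrt\delta-\sqrt{2/n}>5\eps .
\]
The solution with datum $0$ vanishes.

\textbf{Step 2: A random cap is hard to find.} Let $\theta$ be uniform on the sphere and fix $y$. If $g_\theta(y)\ne0$, then
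\[
\frac{\langle y,\theta\rangle}{|y|}\ge c:=\frac{m_*-6\eps}{R+6\eps}.
\]
This has probability at most $(1-c^2)^{(n-1)/2}$, by the standard bound on the area of a spherical cap. By~\eqref{eq:ode}, $R\ge m_*\ge1/M$. Hence $c\ge(1-12\eps M)\sqrt{1-M^{-2}}$, and
\[
1-c^2\le M^{-2}\big(1+24\eps M(M^2-1)\big)\le M^{-2(1-24\eps M^3)} .
\]
The last step uses $M^2-1\le2\Phi M^2$.

\textbf{Step 3: Conclusion.} Run the algorithm on $0$ and on $g_\theta$ with the same internal randomness. By Step 1, the outputs differ with probability at least $1/3$. They can differ only if one of the $N$ points queried on input $0$ has $g_\theta\ne0$. These points do not depend on $\theta$, so $N(1-c^2)^{(n-1)/2}\ge1/3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Combine the two theorems, using $\Lambda(\eps/3)=n\Phi+O(\sqrt{\Pe})$ and the fact that $n\Phi$ is of order $\Pe$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cert}]
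Put $p=\eps/B$, $A=\{|\rho_0|>\eps\}$ and $A_t=\{|\rho(1-t,\cdot)|>\eps\}$. By Lemma~\ref{lem:lin}, some admissible path satisfies
\[
5\eps<2\eps+B\,\Prob(X_1\in A)+B\int_0^1\Prob(X_t\in A_t)\,dt .
\]
So either $\Prob(X_1\in A)>p$, or the integral exceeds $2p$. In the second case, $\Prob(X_t\in A_t)\ge p$ on a set of times of measure at least $p$. In both cases, Theorem~\ref{thm:measure} shows that each triple causes rejection with probability at least $pe^{-\Lambda(p)}$. This proves the first claim.

For the converse, take $w=0$ and $H(p)=-|p|$. The test must distinguish $g=0$ from $g=g_\theta$, and Steps 2 and 3 above apply.
\end{proof}

\section{Arbitrary Lipschitz Targets}\label{app:lip}

\subsection{A Gaussian Tree}

Theorem~\ref{thm:lip}(a) is the case $\tau=1$ of the next proposition. The algorithm combines sparse sampling~\cite{KMN} with the identity
\[
-H(x,p)=\min_q\max_{|b|\le1}\big[b\cdot(p-q)-H(x,q)\big],
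\]
in the manner of~\cite{ES}. The maximizing player acts by choosing among Gaussian samples. The comparison path in Step 2 is a guide in the sense of~\cite{KS}.

\begin{proposition}\label{prop:tree}
Assume~\eqref{eq:regime}, and fix $\tau\in(0,1]$, $\eta\in(0,\frac12]$ and $\eps>0$. Then $v(\tau,x)$ can be computed within $\eps$ from $O(e^{(1+\eta)\tau\Pe/2})$ evaluations of $g$. The failure probability tends to zero uniformly in $x$, $g$ and $H$.
\end{proposition}

\begin{proof}
Let $k$ be a large constant, $h=\tau/k$ and $J=\lceil e^{(1+\eta)h\Pe/2}\rceil$. Let $\mathcal Q$ be an $h$-net of the ball $\{|q|\le G\}$, of size at most $(1+2G/h)^n$. Put $v_j=v(jh,\cdot)$ and
\[
\bar H(x,q)=\int_0^h\E H(x+\sqrt\delta\,W_s,q)\,ds .
\]
Define $V_0=g$ and
\[
V_{j+1}(x)=\min_{q\in\mathcal Q}\Big[\max_{i\le J}\big(V_j(y_i)-q\cdot(y_i-x)\big)-\bar H(x,q)\Big].
\]
Here the $y_i$ are independent samples from $\cN(x,\delta hI_n)$. Each $V_j(y_i)$ is computed once, with fresh randomness, and is shared by all $q$. Thus $V_k(x)$ uses $J^k$ evaluations of $g$. Below, $C$ depends only on $K$.

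\textbf{Step 1: The output is not too small.} Fix a node $x$ at level $j+1$ and $q\in\mathcal Q$. The function $f(y)=v_j(y)-q\cdot(y-x)$ is $2G$-Lipschitz. Start $X$ at $x$, with drift $b$ equal to the unit vector along $Dv-q$ (and zero if $Dv=q$). Then $H(X,Dv)+b\cdot Dv\ge H(X,q)+b\cdot q$. Since $|X_s-x-\sqrt\delta W_s|\le h$, equation~\eqref{eq:ito} gives
\[
\E f(X_h)\ge v_{j+1}(x)+\bar H(x,q)-KGh^2 .
\]
Once $\delta\le h$, the standard deviation of $f(X_h)$ is at most $2G(\sqrt{\delta h}+h)\le4Gh$. By Cantelli's inequality, $X_h$ lies in
\[
A=\{f\ge\E f(X_h)-h^2\}
\]
with probability at least $h^2/(17G^2)=:e^{-\ell}$. Condition on this event and apply both parts of (F2). This shows that $\cN(x,\delta hI_n)$ gives $A$ mass at least $\exp(-(\sqrt{h\Pe/2}+\sqrt\ell)^2)$.

For large $\Pe$, all $J$ children therefore miss $A$ with probability at most $\exp(-e^{\eta h\Pe/3})$. There are $e^{O(n+\Pe)}$ pairs consisting of a node and a vector $q$, and $\log n=o(\Pe)$. So with probability tending to one, every pair has a child in its set $A$. Induction on $j$ then gives $V_j\ge v_j-j(KG+1)h^2$ at every node. In particular, $V_k(x)\ge v_k(x)-Ch$.

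\textbf{Step 2: A one-step upper bound.} Put $\zeta=1/(2\sqrt h)$ and
\[
\bar v_j(x)=\min_z\Big[v_j(z)+\frac\zeta2|x-z|^2\Big],\qquad\text{so that}\qquad v_j-G^2\sqrt h\le\bar v_j\le v_j .
\]
Let $z$ attain the minimum for $\bar v_{j+1}(x)$, and set $q=\zeta(x-z)$. Then $|q|\le G$. Start $Z$ at $z$, with drift $\tilde b$ equal to the unit vector along $q-Dv$. By~\eqref{eq:ito} and $|Z_s-x-\sqrt\delta W_s|\le G/\zeta+h$,
\[
\E v_j(Z_h)\le v_{j+1}(z)+q\cdot\E\int_0^h\tilde b+\bar H(x,q)+Ch^{3/2}.
\]
Let $X$ start at $x$, with the same noise and any drift $b$ of finite energy. The noise cancels in $X-Z$, so
\[
\frac\zeta2|X_h-Z_h|^2\le\frac\zeta2|x-z|^2+q\cdot\int_0^h(b-\tilde b)+\zeta h\int_0^h|b|^2+\zeta h^2 .
\]
Add these inequalities, and replace $q$ by a point $\hat q\in\mathcal Q$ within distance $h$. The replacement costs at most $\frac h2\E\int|b|^2+\frac32h^2$. Since $\zeta h+h/2\le1/(2\zeta)$, we obtain
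\begin{equation}\label{eq:step}
\E\Big[\bar v_j(X_h)-\hat q\cdot(X_h-x)-\frac1{2\zeta}\int_0^h|b|^2\Big]-\bar H(x,\hat q)\le\bar v_{j+1}(x)+Ch^{3/2}.
\end{equation}

\textbf{Step 3: The output is not too large.} Write $\mathcal E[V]=\frac\delta\zeta\log\E e^{\zeta V/\delta}$. Suppose that $\mathcal E[V_j(y)]\le\bar v_j(y)+e_j$ for all $y$. This holds for $j=0$ with $e_0=G^2\sqrt h$. In the definition of $V_{j+1}(x)$, use the deterministic vector $\hat q$, and bound the exponential of the maximum by the sum of the exponentials. By (F5) and~\eqref{eq:step},
\[
\mathcal E[V_{j+1}(x)]\le\bar v_{j+1}(x)+e_j+\frac\delta\zeta\log J+Ch^{3/2}.
\]
For large $\Pe$ we have $\frac\delta\zeta\log J\le2h^{3/2}$. Hence $\mathcal E[V_k(x)]\le v_k(x)+C\sqrt h$. By Markov's inequality, $V_k(x)\le v_k(x)+(C+1)\sqrt h$ except with probability $e^{-\Pe/2}$. Choosing $k$ of order $\eps^{-2}$ completes the proof.
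\end{proof}

\subsection{Spectral Compression}

For large $\alpha$ we use the tree only over a short horizon. We then learn a finite matrix that determines the value.

\begin{proof}[Proof of Theorem~\ref{thm:lip}(b)]
We achieve error $12\eps$ for small $\eps$, which suffices. Put $\tau=1/\alpha=n\delta$, so $\tau<1$ for large $n$.

Let $\gamma=\cN(0,\delta I_n)$. Let $\mathcal L$ be the Ornstein--Uhlenbeck operator on $L^2(\gamma)$, with quadratic form $\delta\int|\nabla\psi|^2d\gamma$. It acts on Hermite polynomials of degree $j$ as multiplication by $j$. Let $\mathcal P$ be the space of polynomials of degree at most $100\,\Pe$. Its dimension $d$ is at most $(101e\alpha)^n$. Fix an orthonormal basis $\varphi=(\varphi_1,\dots,\varphi_d)$ of $\mathcal P$, and define
\[
\mathsf A[f]=\int f\,\varphi\varphi^{\top}d\gamma .
\]

\textbf{Step 1: The algorithm.} Lemma~\ref{lem:lin}, applied with $w=0$, gives $|v(s,x)-v(s',x)|\le2G\sqrt{|s-s'|}$. Fix a grid of times $s\in[0,\tau]$ with spacing $(\eps/4G)^2$.

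Following~\cite{CM}, draw $N_0=O(d\log d)$ points $y_i$ from the measure $|\varphi|^2\gamma/d$. Evaluate each $v(s,y_i)$ within $\eps$, by taking the median of $O(n)$ runs of Proposition~\ref{prop:tree}. Each run costs at most $e^n$ evaluations. Since $101e^2<800$, the total is at most $(800\alpha)^n$ for large $n$.

From the computed values $\hat v$, form
\[
\hat{\mathsf A}_s=\frac d{N_0}\sum_i\hat v(s,y_i)\,\frac{\varphi(y_i)\varphi(y_i)^{\top}}{|\varphi(y_i)|^2}.
\]
Apply (F6) to the functions $v(s,\cdot)$ and to the constant function $1$. With probability at least $2/3$, we have $\|\hat{\mathsf A}_s-\mathsf A[v(s,\cdot)]\|\le3\eps$ at all grid times.

From a countable subset of $\cG_{\rm Lip}$ that is dense for locally uniform convergence, choose a datum whose solution $\tilde v$ satisfies the same bounds with $4\eps$. One exists on the event above, by Lemma~\ref{lem:lin} and dominated convergence. Return $\tilde v(1,0)$.

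The difference $f=v-\tilde v$ is bounded by $2$ and is $2G$-Lipschitz in space. It satisfies
\begin{equation}\label{eq:op}
\|\mathsf A[f(s,\cdot)]\|\le8\eps\qquad\text{for all }s\in[0,\tau].
\end{equation}
We show that $f(1,0)\ge12\eps$ is impossible for large $n$. The other sign is symmetric.

\textbf{Step 2: An error produces a function of low energy.} Suppose $f(1,0)\ge12\eps$. An admissible path has $|X_{1-\tau}|\le3$ with probability $1-o(1)$. By Lemma~\ref{lem:lin}, there is therefore a point $x_0$ with $|x_0|\le3$ and $f(\tau,x_0)\ge11\eps$.

Apply the lemma again from $x_0$. By optional stopping, the martingale $f(\tau-t,X_t)$ stays above $10\eps$ on $[0,\tau]$ with probability at least $\eps/2$. Condition on this event. By (F2), the conditioned drift $b$ satisfies $\E\int_0^\tau|b|^2\le(1+o(1))\tau$. Add to $X$ an independent $\cN(0,\delta\iota I_n)$ vector, with $\iota=1/n$, and let $\mu_t$ be the law of the resulting $X_t$.

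Let $\mathcal K(t)$ be the relative entropy of $\mu_t$ with respect to $\cN(x_0,\delta(t+\iota)I_n)$. Put $\tilde S=S+(X-x_0)/(\delta(t+\iota))$. By (F3),
\[
\mathcal K'=-\frac\delta2\E|\tilde S|^2+\E[b\cdot\tilde S]\le-\frac\delta4\E|\tilde S|^2+\frac1\delta\E|b|^2 .
\]
Since $\mathcal K(0)=0$ and $\mathcal K(\tau)\ge0$, some $t\in[\tau/2,\tau]$ has $\|\tilde S\|_2\le3\,\Pe$. Also $\|X_t-x_0\|_2\le(2+o(1))\tau$, because $n\delta=\tau$. At this time,
\[
\Big\|\nabla\log\frac{d\mu_t}{d\gamma}\Big\|_{L^2(\mu_t)}
\le\|\tilde S\|_2+\frac{\|X_t-x_0\|_2}{\delta t}+\frac{\|X_t\|_2}\delta
\le(12+o(1))\,\Pe .
\]
So $\psi=\sqrt{d\mu_t/d\gamma}$ is a unit vector in $L^2(\gamma)$ with $\langle\psi,\mathcal L\psi\rangle\le43\,\Pe$.

Put $F=(10\eps-f(\tau-t,\cdot))_+$. This function vanished on the conditioned path before the extra noise was added. Hence $\|F\psi\|\le2G\sqrt{n\delta\iota}=o(1)$.

\textbf{Step 3: Projection onto polynomials.} Fix a continuous function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,86]$ and $0$ on $[100,\infty)$. Then $\tilde\psi=\chi(\delta\mathcal L)\psi$ lies in $\mathcal P$. By Markov's inequality for the spectral measure, $\|\tilde\psi\|^2\ge1/2$.

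We claim that $F$ almost commutes with $\chi(\delta\mathcal L)$. Let $\mathcal R=(1+\delta\mathcal L)^{-1}$, and put $\phi_i=\mathcal Ru_i$ for unit vectors $u_1,u_2$. Then $\|\phi_i\|\le1$ and $\|\nabla\phi_i\|\le1/\delta$, so
\[
|\langle u_1,[F,\mathcal R]u_2\rangle|
=\delta^2\Big|\int\nabla F\cdot(\phi_2\nabla\phi_1-\phi_1\nabla\phi_2)\,d\gamma\Big|\le4G\delta .
\]
The operator $\chi(\delta\mathcal L)$ is a fixed continuous function of $\mathcal R$, whose spectrum lies in $[0,1]$. Since $F$ is bounded, uniform approximation by polynomials gives $\|[F,\chi(\delta\mathcal L)]\|=o(1)$.

It follows that $\|F\tilde\psi\|=o(1)$. Since $f(\tau-t,\cdot)\ge10\eps-F$,
\[
\int f(\tau-t,\cdot)\,\tilde\psi^2\,d\gamma\ge(10\eps-o(1))\,\|\tilde\psi\|^2 .
\]
This contradicts~\eqref{eq:op}.
\end{proof}

\section{Limitations}\label{app:lim}

(i) \emph{Samples, not running time.} The solvers are charged only for evaluations of $g$. Their post-processing may be very expensive. The test of Corollary~\ref{cor:cert} has no such hidden cost and can be run one point at a time.

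(ii) \emph{Unrestricted targets.} For $\cG_{\rm Lip}$ and $0<\alpha_\infty<\infty$, the exact exponent is not determined. We show only that, per dimension and as $\eps\to0$, it lies between $\Phi$ and $\alpha/2$, and that it is at most $\log(800\alpha)$ when $\alpha>1$.

(iii) \emph{Order of limits.} The lower bound requires $\eps<1/(24M^3)$ and $n,\Pe\ge36/\eps^2$. It does not describe coarse tolerances or small dimensions.

(iv) \emph{The model.} The results concern the viscous value at one state, with isotropic noise, in the worst case over Hamiltonians. Particular dynamics may be much easier. A statement about the inviscid game needs an additional allowance for the viscosity error.

\end{document}
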